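# Divergence Maximization among Clusters: Cut Points within 1 − o(1) of Optimal in Linear Time from Sorted Dual Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by divergence maximization maps $n$ data points to the real line with a Donsker–Varadhan dual function, and then places $k-1$ cut points to maximize a sum of KL-divergence estimates. For a fixed dual function, Garg et al. [2023] state that greedy placement attains a $1-1/e$ fraction of the optimum. We give a deterministic algorithm that attains a $1-O(n^{-1/3}\log^2 n)$ fraction of the value of the best cut points in $O(n)$ time, for every $k$. We also find the best cut points exactly in $O(kn\log^2 n)$ time. Both bounds assume sorted dual values and unit-cost real arithmetic, including exp, log and rounding. The key step shows that, up to a factor $1-\varepsilon$, each cluster's term can be replaced by that of a single point or of an interval on a data-independent grid of size $O(\varepsilon^{-1}\log^2 n)$. We further show that repeatedly adding the best cut has worst-case ratio exactly $1/(k-1)$, so the stated greedy guarantee fails for every $k\ge3$. Finally, an exact algorithm with running time $O((kn)^{1-\alpha})$, $\alpha>0$, would give a truly subquadratic algorithm for $(\min,+)$-convolution.

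## 1 INTRODUCTION

Information theoretic clustering [Gokcay and Principe, 2002] groups data without specifying prototypes or a similarity measure. Garg et al. [2023] proposed to do so by maximizing the Kullback–Leibler divergence (*KL-D*) between clusters. They estimate it in the dual form of Donsker and Varadhan [1975], with a neural dual function as in Belghazi et al. [2018]. Their method alternates between updating the dual function and choosing $k-1$ cut points among its one-dimensional outputs.

We study the second step. Its main guarantee, Theorem 5 of Garg et al. [2023], states that greedy cuts attain a $1-1/e$ fraction of the optimum, which the authors attribute to submodularity. A direct implementation takes $O(kn)$ time. The classical dynamic program for segmentation [Bellman, 1961, Nielsen and Nock, 2014] is exact, but takes $O(kn^2)$ time on this objective. We know of no better earlier bound for either approximate or exact optimization.

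We show that *the ratio can tend to one in time that is linear in $n$ and independent of $k$*. The reason is particular to this objective. Each cluster is compared with the mean of all points to its right, and this mean moves quickly only at a point that would score well as a cluster on its own. So a cluster either contains such a point, or is long enough that its endpoints can be rounded.

**Contributions** All results concern the choice of cut points for a fixed dual function. Running times assume sorted dual values and the arithmetic model of Sec. 2. (i) We prove the rounding property above for a grid that depends only on $n$ and $\varepsilon$. (ii) We compute optimal cuts in $O(kn\log^2n)$ time. (iii) As our main result, we obtain ratio $1-\varepsilon$ in $O(n+\varepsilon^{-3}\log^6n)$ time for all $k$, with a better bound for small $k$. (iv) We show that the objective is not submodular, and that the worst-case ratio of greedy cuts is exactly $1/(k-1)$. (v) We reduce $(\min,+)$-convolution to exact optimization with $k=\Theta(n)$.

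**Other Related Works** Garg et al. [2024] use cut points with a localized divergence, which is a different objective. Fast exact algorithms for one-dimensional clustering [Grønlund et al., 2017, Chi and Lian, 2026] need the Monge inequality, which fails here (Sec. 3.1). The approximation scheme of Tatti [2019] minimizes a segmentation penalty, and gives no ratio for the present maximization problem. Liu and Chao [2009] study disjoint segments with the largest sum of plain averages.

We borrow several tools. Treating averages as slopes in a convex hull is standard for maximum-density segments [Chung and Lu, 2004]. We use a three-dimensional version, with the structures of Dobkin and Kirkpatrick [1990] and Bentley and Saxe [1980]. Our rounding of values and budgets follows the knapsack literature [Ibarra and Kim, 1975]. Concave convolution, and the pattern of three gadgets sharing one budget, are used as in Axiotis and Tzamos [2019].

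## 2 OUR APPROACH

Fix a dual function $\hat f$, and let $z_1\le\dots\le z_n$ be its values on the data. Let $2\le k\le n$ and $m=k-1$. We write $(a,b]=\{a+1,\dots,b\}$ and

$$M(a,b)=\frac1{b-a}\sum_{i\in(a,b]}z_i,\qquad L(a,b)=\log\Big(\frac1{b-a}\sum_{i\in(a,b]}e^{z_i}\Big),\qquad T_c=M(c,n).$$

A *cut set* is a set $C=\{c_1<c_2<\cdots\}\subseteq\{1,\dots,n-1\}$. With $c_0=0$, its $i$-th cluster $\mathbf X_{yi}$ consists of the points in $(c_{i-1},c_i]$, and $\mathbf X_{y>i}$ consists of those in $(c_i,n]$. The objective of Garg et al. [2023] is

$$F(C)=\sum_{i=1}^{|C|}\hat D_{\hat f}(\mathbf X_{y>i}\|\mathbf X_{yi})=\sum_{i=1}^{|C|}w(c_{i-1},c_i),\qquad w(a,b)=T_b-L(a,b).\tag{1}$$

We set $\mathrm{OPT}=\max_{|C|=m}F(C)$. Cut sets give exactly those labelings in which the points with label above $i$ are the points to the right of cluster $i$. We make no claim about other labelings.

Arithmetic, comparisons, exp, log, and rounding a number in $[0,n^2]$ to an integer have unit cost. After computing prefix sums, each $w(a,b)$ takes constant time. If the input is unsorted or rounding is unavailable, add $O(n\log n)$ to our bounds.

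Both $M$ and $L$ are nondecreasing in each argument, and

$$z_{a+1}\le M(a,b)\le L(a,b)\le z_b.$$

Hence $w(a,b)$ is nonnegative and nonincreasing in $a$. The *singleton* $(c-1,c]$ has weight $g_c=w(c-1,c)=T_c-z_c$. From $(n-c+1)T_{c-1}=z_c+(n-c)T_c$ we get

$$T_c-T_{c-1}=\frac{g_c}{n-c+1}.\tag{2}$$

All proofs are in the supplementary material below.

**Clusters need not be adjacent** A *packing* is a family of disjoint nonempty intervals $(a,b]\subseteq(0,n-1]$. Its weight is the sum of their weights $w(a,b)$.

**Lemma 1** *(a) Adding the largest unused position to a cut set does not decrease $F$. (b) A packing with at most $m$ intervals can be converted in $O(n)$ time into a set of $m$ cuts whose value is at least the weight of the packing.*

So OPT is also the largest weight of a packing with at most $m$ intervals. This lets us shrink each cluster without regard to its neighbors.

**A small grid serves all datasets** Given $0<\varepsilon<1$, let $H=\sum_{j=1}^n1/j$ and $\delta=\varepsilon/(8H)$. Define grid points

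$$\pi_0=0,\qquad \pi_{i+1}=\pi_i+\lceil\delta(n-\pi_i)\rceil\quad\text{while }\pi_i<n-1.$$

Since $\lceil\delta r\rceil\le r-1$ for integers $r\ge2$, the sequence ends at some $\pi_B=n-1$. Since $1=n-\pi_B\le(1-\delta)^Bn$, we have $B=O(\varepsilon^{-1}\log^2n)$. A *grid interval* is an interval $(\pi_h,\pi_i]$ with $h<i$.

**Theorem 1** *For any sorted dual values, every interval $(a,b]\subseteq(0,n-1]$ contains a singleton or a grid interval of weight at least $(1-\varepsilon)\,w(a,b)$.*

The theorem needs no bound on the range of the dual function. However large $k$ is, it gives a near-optimal packing in which all but $B$ intervals are singletons.

**Choosing the previous cut by ray shooting** The expensive step of a dynamic program for (1) is the choice of the best left endpoint for a given right endpoint. After exponentiation, this is a query on a convex polyhedron.

**Lemma 2** *Consider a set of pairs $(a,v)$, with $a$ a position and $v$ real, under two operations: insert a pair; or, given a position $b\le n-1$ larger than every stored $a$, return a pair maximizing $v+w(a,b)$. Any $K\ge2$ operations can be performed online in $O(K\log^2K)$ total time.*

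**Theorem 2** *For sorted dual values and every $2\le k\le n$, a set of $k-1$ cuts of value OPT can be computed deterministically in $O(kn\log^2n)$ time.*

**Cut point algorithm** To remove the factor $k$, we run the dynamic program on the grid. Between consecutive grid points, only the number of singletons has to be decided, because the heaviest ones are best. When $k$ is large, we choose singletons in bundles, exceed the budget slightly, and then discard the lightest intervals.

**Theorem 3 (main result)** *For sorted dual values, every $2\le k\le n$ and every $0<\varepsilon<1$, a set $C$ of $k-1$ cuts with*

$$F(C)\ge(1-\varepsilon)\,\mathrm{OPT}$$

*can be computed deterministically in time*

$$O\Big(n+\min\{k,\ \varepsilon^{-2}\log^2n\}\cdot\varepsilon^{-1}\log^4n\Big).$$

*In particular, $O(n)$ time, with a constant independent of $k$, suffices for the ratio*

$$1-\min\Big\{\frac{k\log^4n}{n},\ \frac{\log^2n}{n^{1/3}}\Big\}.$$

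## 3 WORST-CASE EVALUATION

### 3.1 COMPARISON WITH GREEDY CUTS

Take $(e^{z_1},\dots,e^{z_5})=(1,1,2,2,2)$. Adding cut 2 to $\{3\}$ gains $\log(4/3)$, while adding it to $\{1,3\}$ gains $\log(3/2)$. So $F$ is not submodular. On the same input,

$$L(a,b)+L(a+1,b+1)-L(a,b+1)-L(a+1,b)$$

equals $\log(9/8)$ at $(a,b)=(0,2)$ and $\log(9/10)$ at $(1,3)$. So $w$ satisfies neither the Monge inequality nor its reverse.

By *greedy cuts* we mean the rule that starts from $C=\emptyset$ and, $k-1$ times, adds a position $c\notin C$ maximizing $F(C\cup\{c\})$.

**Theorem 4** *For every $k\ge2$, greedy cuts attain at least $\mathrm{OPT}/(k-1)$. No larger factor holds for all inputs, even when the dual values are distinct.*

Thus Theorem 5 of Garg et al. [2023] is false for this rule whenever $k\ge3$. For $k=3$ the second greedy cut is the best completion of the first, so every rule that keeps the best single cut also fails.

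| Method | Worst-case ratio | Time |
|---|---|---|
| Greedy cuts | stated $1-1/e$; actually $1/(k-1)$ | $O(kn)$ |
| Classical dynamic program | $1$ | $O(kn^2)$ |
| Theorem 2 | $1$ | $O(kn\log^2n)$ |
| Theorem 3 | at least $1-n^{-1/3}\log^2n$ | $O(n)$ |

Table 1: Cut point algorithms on sorted dual values.

### 3.2 THE COST OF EXACTNESS

In the *three-sequence problem*, we are given integers $A^h_i\in[-W,W]$ for $h\in\{1,2,3\}$ and $0\le i\le N$, where $N,W\ge2$. We must maximize $A^1_{i_1}+A^2_{i_2}+A^3_{i_3}$ subject to $i_1+i_2+i_3=N$.

**Theorem 5** *In $N\,\mathrm{polylog}(NW)$ time, such an instance can be converted into $n=\Theta(N)$ distinct sorted rationals of $O(\log NW)$ bits and a number $k=\Theta(n)$, so that an optimal triple can be read off from any optimal set of $k-1$ cuts.*

Testing whether $a_i+b_j\le c_{i+j}$ for all $i+j\le N$ is a special case: take $A^1=a$, $A^2=b$ and $A^3_l=-c_{N-l}$. By Cygan et al. [2019, Theorem 2], a truly subquadratic algorithm for this test gives one for $(\min,+)$-convolution. Here "truly subquadratic" means time $O(N^{2-\alpha}\mathrm{polylog}\,W)$ for some $\alpha>0$.

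An exact $O((kn)^{1-\alpha})$-time algorithm for cut points would therefore refute their conjecture that no such convolution algorithm exists, in the same machine model. Under that conjecture, Theorem 2 is optimal up to a factor $n^{o(1)}$ on instances with $k=\Theta(n)$. The reduction itself is unconditional.

## 4 CONCLUSIONS

For a fixed dual function with sorted values, cut points within a factor $1-o(1)$ of the best can be found in linear time, for any number of clusters. Greedy cuts can lose a factor of $k-1$. Our guarantees are asymptotic, and they do not cover the training of the dual function. We leave open the best dependence on $\varepsilon$, and whether exact optimization needs about $kn$ time when $k$ is much smaller than $n$.

## SUPPLEMENTARY MATERIAL: PROOFS

### A.1 Proof of Lemma 1

(a) Let $c$ be the largest unused position. If $c=n-1$, adding it appends a nonnegative term. Otherwise $c+1\in C$. Let $a$ precede $c+1$ in $C\cup\{0\}$. The gain is

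$$w(a,c)+w(c,c+1)-w(a,c+1)=(T_c-z_{c+1})+\big(L(a,c+1)-L(a,c)\big)\ge0.$$

(b) Cut at the right endpoints of the intervals. The cluster ending at the right endpoint of $(a,b]$ is $(a',b]$ for some $a'\le a$, and $w(a',b)\ge w(a,b)$. Then apply (a) until there are $m$ cuts. Two scans suffice. ∎

### A.2 Proof of Theorem 1

For $0\le c\le n-1$, let $c^-\le c\le c^+$ be the nearest grid points on either side. If $c$ is not a grid point, both distances are at most $c^+-c^--1<\delta(n-c^-)$. In particular $n-c>(1-\delta)(n-c^-)$. So in all cases

$$\max\{c-c^-,\ c^+-c\}\le2\delta(n-c).\tag{3}$$

Let $\omega=w(a,b)$. Suppose that no singleton works, that is, $g_c<(1-\varepsilon)\omega$ for all $c\in(a,b]$. Then $\omega>0$. Put $r=n-a$ and $x=(b-a)/r$.

*The interval is long.* By (2),

$$T_b-T_{a+1}\le T_b-T_a\le\omega\sum_{j=n-b+1}^{r}\frac1j\le\omega xH.$$

The last step holds because the sum consists of the $b-a$ smallest of the $r$ numbers $1,\frac12,\dots,\frac1r$. Therefore

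$$0\le L(a,b)-z_{a+1}=(T_b-T_{a+1})+g_{a+1}-\omega<\omega(xH-\varepsilon),\tag{4}$$

and so $x>\varepsilon/H=8\delta$. By (3), both $a^+-a$ and $b-b^-$ are at most $2\delta r<(b-a)/4$. Hence $(a^+,b^-]$ is a nonempty grid interval inside $(a,b]$.

*Moving the left endpoint.* Let $\theta=(a^+-a)/(b-a)$, so that $\theta\le2\delta/x<1/4$. We have

$$e^{L(a,b)}\ge\theta e^{z_{a+1}}+(1-\theta)e^{L(a^+,b)}.$$

Concavity of the logarithm gives $L(a,b)\ge\theta z_{a+1}+(1-\theta)L(a^+,b)$. Together with (4),

$$L(a^+,b)-L(a,b)\le\frac{\theta}{1-\theta}\big(L(a,b)-z_{a+1}\big)\le\frac43\cdot\frac{2\delta}{x}\cdot\omega xH=\frac{\varepsilon\omega}3.$$

*Moving the right endpoint.* We have $L(a^+,b^-)\le L(a^+,b)$. By (2) and (3),

$$T_b-T_{b^-}\le\omega\,\frac{b-b^-}{n-b}\le2\delta\omega\le\frac{\varepsilon\omega}4.$$

Thus $w(a^+,b^-)\ge\omega-\varepsilon\omega/3-\varepsilon\omega/4\ge(1-\varepsilon)\omega$. ∎

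### A.3 Proof of Lemma 2

We use the following standard result [Preparata and Muller, 1979, Dobkin and Kirkpatrick, 1990]. A convex polytope in $\mathbb R^3$ given by $K$ halfspaces can be preprocessed deterministically in $O(K\log K)$ time. For any ray starting in its interior, the exit point and a facet containing it can then be found in $O(\log K)$ time.

Let $S_c=\sum_{i\le c}e^{z_i}$. Represent the pair $(a,v)$ by the halfspace

$$\{(X,Y,Z):\ Y-aZ\le e^{-v}(X-S_a)\}.$$

Represent the query $b$ by the ray $(S_b,\ b\tau,\ \tau)$, $\tau\ge0$. Since $a<b$, the ray starts strictly inside the halfspace. It stays inside exactly while

$$\tau\le e^{-v}\,\frac{S_b-S_a}{b-a}=\exp\big(T_b-v-w(a,b)\big).$$

So the ray leaves the intersection of a group of halfspaces through a facet whose pair maximizes $v+w(a,b)$. To make the intersection bounded, clip it by a box whose interior contains all starting and exit points. Such a box is known in advance, since at the exit $\tau\le e^{-v}S_n$ for any one pair of the group.

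For insertions, use the method of Bentley and Saxe [1980]. Keep the pairs in groups whose sizes are distinct powers of two, and merge and rebuild whenever two groups have equal size. Each pair takes part in $O(\log K)$ rebuilds, and each query visits $O(\log K)$ groups. The total time is $O(K\log^2K)$. ∎

### A.4 Proof of Theorem 2

Let $V(b,u)$ be the largest weight of a packing in $(0,b]$ with at most $u$ intervals. Then $V(0,u)=V(b,0)=0$. Position $b$ is either uncovered or ends an interval, so

$$V(b,u)=\max\Big\{V(b-1,u),\ \max_{0\le a<b}\big[V(a,u-1)+w(a,b)\big]\Big\}.$$

For each $u=1,\dots,m$, start an empty structure from Lemma 2. For $b=1,\dots,n-1$, insert $(b-1,V(b-1,u-1))$ and query $b$. This takes $O(mn\log^2n)$ time in total. Trace back the maximizers from $V(n-1,m)$ and apply Lemma 1(b). ∎

### A.5 Proof of Theorem 3

We obtain ratio $1-4\varepsilon$ for $\varepsilon<1/4$. Replacing $\varepsilon$ by $\varepsilon/4$ then gives the theorem. If $\varepsilon<1/n$, Theorem 2 already meets the time bound, so assume $\varepsilon\ge1/n$.

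*Singletons.* Let $\gamma=\max_cg_c$. By Lemma 1, $\gamma\le\mathrm{OPT}$. If $\gamma=0$, then $g_1=0$, all $z_i$ are equal, and every cut set is optimal. Otherwise round each $g_c$ down to a multiple $\tilde g_c$ of $\varepsilon\gamma/n$. This lowers the weight of any packing by at most $\varepsilon\,\mathrm{OPT}$.

Call $(\pi_{i-1},\pi_i]$ the $i$-th *cell*. The multipliers are integers at most $n^2$, so one radix sort orders the $\tilde g_c$ within all cells in $O(n)$ time. Let $G_i(j)$ be the sum of the $j$ largest of them in cell $i$, or of all of them if the cell has fewer than $j$. Each $G_i$ is nondecreasing and concave, and is evaluated in constant time from prefix sums.

*Budget.* Set

$$(q,\chi,U)=\begin{cases}(1,\ 1,\ m)&\text{if }m\le B/\varepsilon,\\ \big(\lfloor\varepsilon m/B\rfloor,\ 0,\ \lfloor m/q\rfloor+B\big)&\text{otherwise.}\end{cases}$$

In the second case $q\ge1$ and $q\ge\varepsilon m/(2B)$. So in both cases $U\le3\min\{m,B/\varepsilon\}$.

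A *plan* is a packing in which each interval is designated either as a grid interval, valued by $w$, or as a singleton, valued by $\tilde g$. Each grid interval costs $\chi$, and $j$ singletons in one cell together cost $\lceil j/q\rceil$. Two facts hold.

1. A plan with at most $m$ intervals costs at most $U$.
2. A plan of cost at most $U$ has at most $(1+2\varepsilon)m$ intervals.

In the first case the cost is the number of intervals, so both are clear. In the second case, let $j_i$ be the number of singletons in cell $i$. Fact 1 follows from $\sum_i\lceil j_i/q\rceil\le\lfloor m/q\rfloor+B$. For Fact 2, the plan has at most $qU\le m+qB\le(1+\varepsilon)m$ singletons, and at most $B<\varepsilon m$ grid intervals.

*Dynamic program.* Let $V(i,u)$ now be the largest value of a plan in $(0,\pi_i]$ of cost at most $u$. Then $V(0,u)=0$. Cell $i$ either meets no designated grid interval or is the last cell of one. Hence

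$$V(i,u)=\max\Big\{\max_{0\le j\le u}\big[V(i-1,u-j)+G_i(qj)\big],\ \ \max_{0\le h<i}\big[V(h,u-\chi)+w(\pi_h,\pi_i)\big]\Big\},$$

where the second term is omitted if $u<\chi$.

Process $i=1,\dots,B$ in order. The first term is the $(\max,+)$-convolution of an arbitrary sequence with a concave one. It can be computed for all $u\le U$, with maximizers, in $O(U)$ time [Aggarwal et al., 1987; Axiotis and Tzamos, 2019, Lemma 3.2]. For the second term, keep one structure from Lemma 2 for each $u$, holding the pairs $(\pi_h,V(h,u))$ with $h<i$. Each structure receives $O(B)$ operations, and $B<n$. The total time is $O(n+UB\log^2n)$, which is within the stated bound.

*Ratio.* Apply Theorem 1 to each interval of an optimal packing. The resulting intervals are still disjoint. They form a plan with at most $m$ intervals and value at least $(1-2\varepsilon)\mathrm{OPT}$. By Fact 1, $V(B,U)$ is at least this large.

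Trace back a plan attaining $V(B,U)$. If it has more than $m$ intervals, keep the $m$ most valuable, using linear-time selection. Values are nonnegative, so by Fact 2 the remaining value is at least

$$\frac{1-2\varepsilon}{1+2\varepsilon}\,\mathrm{OPT}\ge(1-4\varepsilon)\,\mathrm{OPT}.$$

True weights are at least the rounded values, so Lemma 1(b) gives the required cuts.

The last statement of the theorem follows by substituting either of its two error terms for $\varepsilon$. It is trivial when both are at least 1. ∎

### A.6 Proof of Theorem 4

*Lower bound.* Each term of an optimal solution satisfies $w(c_{i-1},c_i)\le w(0,c_i)=F(\{c_i\})$. So the first greedy cut has value at least $\mathrm{OPT}/m$. By Lemma 1(a), later steps do not decrease $F$.

*Upper bound.* Fix $0<\eta<1$ and an integer $P\ge m(m+1)/\eta$. Take $N$ zeros, then $P-1$ ones, then the value $1+\eta$, so that $n=N+P$. Choose $N\ge m$ so large that

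$$\zeta:=L(0,n-1)<\frac{\eta}{m(m+1)}.$$

For $c\ge N$ we have $T_c=1+\eta/(n-c)$.

The first greedy cut is $n-1$. Indeed, $w(0,n-1)=1+\eta-\zeta>1+\eta/2$, whereas $w(0,c)\le T_c\le1+\eta/2$ for $c\le n-2$.

Suppose that before step $j$, where $2\le j\le m$, the cuts are $b,\dots,n-1$ with $b=n-j+1$. Adding $c<b$ gains

$$\big[T_c-L(c,b)\big]+\big[L(0,b)-L(0,c)\big].$$

The second bracket lies in $[0,\zeta]$. For $c\ge N$, the first bracket equals $\eta/(n-c)$. For $c<N$, we have $T_c=(P+\eta)/(n-c)$ and $L(c,b)\ge M(c,b)\ge(P-j+1)/(n-c)$. The first bracket is then at most $m/P\le\eta/(m+1)$.

Thus $c=n-j$ gains at least $\eta/j$, and every other position gains at most $\eta/(j+1)+\zeta<\eta/j$. By induction, greedy returns $\{n-m,\dots,n-1\}$. Its value is at most $1+\sum_{j\le m}\eta/j\le1+m\eta$.

For the cuts $N-m+1,\dots,N$, each term equals $T_c\ge P/(P+m)\ge1-\eta$. The ratio is therefore at most $(1+m\eta)/(m(1-\eta))$, which tends to $1/m$ as $\eta\to0$. All greedy choices were strict and $F$ is continuous in $z$, so a small perturbation makes the values distinct. ∎

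### A.7 Proof of Theorem 5

We first work with $\bar w(a,b)=T_b-M(a,b)$ and the corresponding objective $\bar F$, and return to $F$ by scaling at the end. For cut sets of any size, put $\Lambda(C)=\bar F(C)-|C|$.

*Inserting a cut.* Inserting $c$ between consecutive elements $a<b$ of $C\cup\{0\}$ increases $\bar F$ by

$$\Delta(a,c,b)=T_c-(1-\theta)M(a,c)-\theta M(c,b),\qquad\theta=\frac{c-a}{b-a}.$$

Since $M(a,c)\le z_c\le M(c,b)\le T_c$, we have

$$(1-\theta)g_c\le\Delta(a,c,b)\le\bar w(a,c).\tag{5}$$

For $b=c+1$ the formula becomes

$$\Delta(a,c,c+1)=T_c-z_{c+1}+\frac{z_{c+1}-M(a,c)}{c+1-a}.\tag{6}$$

Inserting $c$ after the last element $a$ increases $\bar F$ by $\bar w(a,c)\ge g_c$.

*The instance.* Let $n=2^{21}N$. There are three gadgets, with scales $\rho=n/2$, $n/16$ and $n/128$, so always $\rho\ge2^{14}N$. The gadget of scale $\rho$ has positions

$$p=n-2\rho,\qquad s=n-\rho,\qquad t=s+N,\qquad p'=n-\rho/4.$$

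The first gadget has $p=0$, and each later one starts at the preceding $p'$. Define

$$E_c=\begin{cases}\rho+\frac12&p\le c<s,\\ (n-c)(1-\sigma_c)&s\le c<t,\\ \rho-N+\frac12&t\le c<p',\end{cases}$$

and $E_c=0$ from the last $p'$ onward. The numbers $\sigma_c$ are chosen below and satisfy $|\sigma_c|\le1/(20\rho)$. Set

$$z_1=0,\qquad z_{c+1}-z_c=\frac{E_{c-1}-E_c}{n-c}.$$

Telescoping $\sum_j(n-j)(z_{j+1}-z_j)$ over $j>c$ and over $j\ge c$ gives

$$T_c-z_{c+1}=\frac{E_c}{n-c},\qquad g_c=\frac{E_{c-1}}{n-c}.$$

For $s\le c<t$ we have $|E_c-(n-c)|\le1/20$. So for every admissible choice of the $\sigma_c$:

- $E$ is nonincreasing, hence $z$ is sorted.
- $z_n\le E_0/(n/512)\le512$, hence $0\le\bar w\le512$.
- $z$ is constant on each $(p,s]$ and beyond the last $p'$.
- The gap $z_{c+1}-z_c$ is at most $2/\rho$ for $s\le c<t$, and at least $0.9/\rho$ for $s<c<t$.

*Encoding the sequences.* For $s\le c<t$, equation (6) gives

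$$\Gamma_c:=\Delta(p,c,c+1)-1=-\sigma_c+\frac{z_{c+1}-M(p,c)}{c+1-p}.$$

The fraction lies between $0$ and $2N/\rho^2\le1/(100\rho)$. Also, $\Gamma_c$ depends only on $\sigma_s,\dots,\sigma_c$, and it is affine in $\sigma_c$ with slope $-1+1/(c+1-p)$. So any target of absolute value at most $1/(100\rho)$ is attained by some $\sigma_c$ with $|\sigma_c|\le1/(50\rho)$.

Let $\eta=1/(100nW)$, so that $2\eta W\le1/(100\rho)$. In gadget $h$, choose the $\sigma_c$ from left to right so that

$$\big|\Gamma_{t-i}-\eta(A^h_i-A^h_{i-1})\big|\le\frac{\eta}{24N},\qquad1\le i\le N.$$

Each choice solves one linear equation, whose constant term comes from two running sums of explicit functions of the earlier choices. Rounding errors in these sums grow by at most a factor $O(N^2)$. So $O(N)$ fixed-point operations on $O(\log NW)$ bits suffice.

Call $C$ *regular* if it has no cut beyond the last $p'$, and in each gadget $h$ it satisfies $C\cap(p,p']=\{t-i_h,\dots,p'\}$ for some $0\le i_h\le N$. Raising $i_h$ from $i-1$ to $i$ changes $\Lambda$ by $\Gamma_{t-i}$. So there are constants $m_0=\Theta(n)$ and $\Lambda_0$ such that every regular set satisfies

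$$|C|=m_0+\sum_hi_h,\qquad\Big|\Lambda(C)-\Lambda_0-\eta\sum_hA^h_{i_h}\Big|\le\frac\eta8.\tag{7}$$

*Every irregular set can be modified to increase $\Lambda$ by at least $1/(2n)$.* There are three cases.

1. Some $p'$ is not in $C$. In that gadget let $Q=\{n-3\rho/8,\dots,p'\}$. Then $|Q|\ge2048$, and $g_c\ge(\rho-N)/(3\rho/8)\ge5/2$ on $Q$.

   If $C\cap Q=\emptyset$, add all of $Q$. Each new term is at least $5/2$ and at most one old term changes, so $\Lambda$ gains at least $\frac32\cdot2048-512$.

   Otherwise insert $c=1+\max(C\cap Q)$, which lies in $Q$. Either it becomes the last cut or (5) applies with $\theta\le1/2$. So $\Lambda$ gains at least $1/4$.

2. All three $p'$ are in $C$, and some cut $c$ satisfies $p<c<s$ in a gadget or lies beyond the last $p'$. Let $a$ precede $c$ in $C\cup\{0\}$. Then $z$ is constant on $(a,c]$, so $\bar w(a,c)=g_c$. This is at most $(\rho+\frac12)/(\rho+1)$ in the first situation and is $0$ in the second. Deleting $c$ lowers $\bar F$ by at most $\bar w(a,c)$, by (5) or because $c$ is the last cut. So $\Lambda$ gains at least $1/(n+2)$.

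3. Neither case applies. Take a gadget where $C$ does not have the regular form, and let $c$ be the largest position in $(p,p']$ outside $C$. Then $c\ge s-1$ and $c+1\in C$. Let $a$ precede $c+1$ in $C\cup\{0\}$, and insert $c$.

   If $c\ge t$, then (6) gives $\Delta\ge E_c/(n-c)\ge1+1/(2\rho)$.

   If $c<t$, irregularity forces $s\le a<c$. The gaps from $z_{a+1}$ to $z_{c+1}$ are then at least $0.9/\rho$, so $z_{c+1}-M(a,c)\ge0.45(c+1-a)/\rho$. Now (6) gives $\Delta\ge1-\sigma_c+0.45/\rho\ge1+0.4/\rho$.

*Conclusion.* It follows that every maximizer of $\Lambda$ is regular, and that every irregular set is at least $1/(2n)$ below the maximum. By (7), regular sets differ in $\Lambda$ by at most $6\eta W+\eta/4<1/(4n)$. So every irregular set is below every regular set by at least $1/(4n)>\eta$.

Set $k-1=m_0+N$. The regular sets of this size correspond to the triples with sum $N$. Fix one whose triple is optimal. Since the $A^h_i$ are integers, (7) shows that it beats, by at least $3\eta/4$ in $\bar F$, every set of this size that is irregular or has a suboptimal triple.

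Replace each gap by a positive multiple of $\eta/(32n^2)$ within $\eta/(16n^2)$ of it. The values become distinct, their range is at most 513, and each $\bar F(C)$ changes by at most $\eta/8$. Then multiply all values by $\beta=\eta/(513^2n)$.

Hoeffding's lemma states that $0\le\log\mathbb Ee^Z-\mathbb EZ\le R^2/8$ when $Z$ lies in an interval of length $R$. So $F(C)/\beta$ on the scaled instance differs from $\bar F(C)$ on the rounded instance by at most $n\beta\cdot513^2/8=\eta/8$.

Each cut set thus incurs a total error of at most $\eta/4$, which cannot close a gap of $3\eta/4$. Every optimal cut set of the final instance is therefore regular and encodes an optimal triple. All final values have $O(\log NW)$ bits. ∎
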